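# A Loomis–Whitney inequality for the α-families which contain an analytic statistical model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagaoka showed that a statistical model on a finite set which is an α-family for two values of α is statistically equivalent to a probability simplex. We ask what remains true when the model is only contained in α-families of small dimension. For a connected real-analytic model of dimension $d\ge1$, let $d_\alpha$ be the least dimension of an α-family containing it, and let $n$ be the least dimension of a containing model which is statistically equivalent to a simplex. For $k\ge2$ and $\alpha_1,\dots,\alpha_k\ne1$, we prove that
$$(n-d+1)^{k-1}\le\prod_{i=1}^k(d_{\alpha_i}-d+1)$$
holds for all such models if and only if the numbers $1/(1-\alpha_i)$ are linearly independent over $\mathbb Q$. For arbitrary $\alpha_i\neq1$, we determine the exponents $R_i$ for which the bounds $d_{\alpha_i}\le n^{R_i+o(1)}$ can hold simultaneously as $n\to\infty$. Analyticity cannot be weakened to smoothness.

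## I. An introductory example

Let $\mathcal X=\{1,\dots,m\}^2$ with $m\ge2$, and consider the curve $M=\{p_t\mid t>0\}$ given by
$$p_t(i,j)\propto (t+i)\,(t+m+j)^{\sqrt2}.$$
Every $p_t$ has the form $a(j)+i\,b(j)$, so $M$ lies in a mixture family of dimension $2m-1$. Every $p_t^{1/\sqrt2}$ has the form $a(i)+j\,b(i)$, so $M$ also lies in an α-family of dimension $2m-1$, where $\alpha=1-\sqrt2$. However, no two sample points have proportional likelihoods. The only model which contains $M$ and is statistically equivalent to a simplex is therefore the whole simplex, of dimension $n=m^2-1$.

Both families have dimension about $2\sqrt n$. For other pairs of α's one can do far better. The curve
$$q_t(x)\propto(t+x)^2,\qquad x\in\{0,1,\dots,n\},\quad t>0,\tag{1}$$
lies in a mixture family of dimension 2 and in a 0-family of dimension 1, for every $n\ge2$.

We shall see that the order $\sqrt n$ in the first example cannot be lowered, because $\sqrt2$ is irrational. We shall also find the corresponding limits for any number of α's.

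## II. Statement of the main results

Let $\mathcal P(\mathcal X)$ be the set of strictly positive probability distributions on a finite set $\mathcal X$, and put $\mathcal P_n=\mathcal P(\{0,\dots,n\})$. By an *analytic model* we mean a connected real-analytic submanifold of positive dimension of some $\mathcal P(\mathcal X)$. Two models are *statistically equivalent* if a pair of Markov maps restricts to mutually inverse bijections between them.

For $\alpha\ne1$ put $w=2/(1-\alpha)$. An *α-family* [1], [2] is a set
$$\{p\in\mathcal P(\mathcal X)\mid p^{1/w}\in Z\},\tag{2}$$
where $Z$ is a linear subspace of $\mathbb R^{\mathcal X}$ containing a positive function. Its dimension is $\dim Z-1$. Mixture families are the case $\alpha=-1$, and the 1-families are the exponential families.

For a model $M\subset\mathcal P(\mathcal X)$ we define two numbers.

- $d_\alpha(M)$ is the least dimension of an α-family containing $M$.
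- $n(M)$ is the least $n$ such that $M$ is contained in a model statistically equivalent to $\mathcal P_n$.

The number $n(M)+1$ counts the values of a minimal sufficient statistic; see Section III.

Nagaoka's theorem [1] says that a model is statistically equivalent to a simplex if and only if it is an α-family for two values of α, and that it is then an α-family for every α. (See also Ohara and Ishi [3].) In particular,
$$\dim M\le d_\alpha(M)\le n(M).$$
Our question is how far below $n(M)$ several of the numbers $d_\alpha(M)$ can lie at once.

Throughout, $\alpha_1,\dots,\alpha_k$ are real numbers different from 1, $k\ge2$, and
$$w_i=\frac{2}{1-\alpha_i}.$$

**Theorem 1.** The following conditions are equivalent.

(i) $w_1,\dots,w_k$ are linearly independent over $\mathbb Q$.

(ii) Every analytic model $M$ satisfies, with $d=\dim M$,
$$\bigl(n(M)-d+1\bigr)^{k-1}\le\prod_{i=1}^k\bigl(d_{\alpha_i}(M)-d+1\bigr).\tag{3}$$

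(iii) There is a constant $C$, independent of the sample space, such that every one-dimensional analytic model satisfies $n(M)^{k-1}\le C\prod_i d_{\alpha_i}(M)$.

Call $(R_1,\dots,R_k)\in[0,1]^k$ *achievable* if, for every $\varepsilon>0$, there are analytic models with $n(M)$ arbitrarily large and
$$d_{\alpha_i}(M)\le n(M)^{R_i+\varepsilon}\qquad(i=1,\dots,k).$$

**Theorem 2.** A vector $(R_1,\dots,R_k)\in[0,1]^k$ is achievable if and only if
$$\sum_{i\in I}(1-R_i)\le1\tag{4}$$
for every $I\subset\{1,\dots,k\}$ such that $(w_i)_{i\in I}$ is linearly independent over $\mathbb Q$. Every achievable vector is achieved by one-dimensional models.

Hence the least achievable common value of the $R_i$ is $1-1/r$, where $r$ is the dimension of the rational span of the $w_i$. It is $2/3$ for $(w_i)=(1,\sqrt2,\sqrt3)$ and $1/2$ for $(w_i)=(1,\sqrt2,1+\sqrt2)$.

The models used to prove Theorem 2 lie in small exponential families. The next result shows that a much stronger inequality holds outside exponential families.

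**Theorem 3.** Suppose that $w_i/w_j$ is irrational whenever $i\ne j$. Let an analytic model $M\subset\mathcal P(\mathcal X)$ be contained in an $\alpha_i$-family $A_i$ for each $i$, and in no exponential family other than $\mathcal P(\mathcal X)$. Then the codimensions in $\mathcal P(\mathcal X)$ satisfy
$$\sum_{i=1}^k\operatorname{codim}A_i\le\operatorname{codim}M .$$

*Remark 1.* Let $k=2$, let $w_1/w_2$ be irrational, and write $d_{\alpha_1}=d+a$ and $d_{\alpha_2}=d+b$. Then (3) reads
$$n(M)-d\le ab+a+b.$$
The case $a=b=0$ gives the implication (iii) ⇒ (i) of [1, Theorem 1] for such pairs. That implication also holds for distinct α's with rational $w_1/w_2$, but by Theorem 2 it then has no polynomial quantitative form.

*Remark 2.* Condition (i) concerns the reciprocals of the numbers $1-\alpha_i$. For $k\geq3$ this distinction matters: $1,\pi,1+\pi$ are dependent over $\mathbb Q$, whereas their reciprocals are independent.

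*Remark 3.* Inequality (3) is sharp for curves up to a factor depending only on $k$. Take distinct positive numbers $c_{ij}$, $1\le j\le m_i$, with $m_i\ge2$, and let
$$p_t(j_1,\dots,j_k)\propto\prod_i(t+c_{ij_i})^{w_i}.$$
As in Section I, we have $n+1=\prod_i m_i$ and $d_{\alpha_i}+1\le2(n+1)/m_i$. Thus $\prod_i d_{\alpha_i}\le2^k(n+1)^{k-1}$.

*Remark 4.* Smoothness does not suffice for (3). Consider $q$ independent bits with smooth success probabilities $\theta_j(t)\in(0,1)$, $0<t<q+1$, where $\theta_j'>0$ on $(j-1,j+1)$ and $\theta'_j=0$ elsewhere. This is a smooth embedded curve. If two sample points first differ in bit $j$, their likelihood ratio is nonconstant on $(j-1,j)$. Hence $n=2^q-1$. At most two of the $\theta_j$ vary between consecutive integers, so $d_\alpha<4(q+1)$ for every $\alpha\neq1$.

*Remark 5.* The closest earlier results known to us, besides [1] and [3], concern linear dependence among powers. Reznick [4] proved that the $m$-th powers of $N$ pairwise nonproportional polynomials are dependent for at most $\binom{N-1}{2}$ positive integers $m$. Evertse and Zannier [5] studied the exponents at which powers of algebraic functions lose rank. These Wronskian arguments restrict the set of exceptional exponents. Our theorems compare the amounts of rank lost at different exponents.

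## III. Some facts about $n(M)$ and $d_\alpha(M)$

The submodels of $\mathcal P(\mathcal X)$ statistically equivalent to $\mathcal P_n$ are exactly the sets
$$\Bigl\{\sum_{j=0}^n\lambda_jq_j\Bigm|\lambda\in\mathcal P_n\Bigr\},$$
where the $q_j$ are distributions whose supports partition $\mathcal X$ ([1, Section III], following Čencov [6]). A set of this form with prescribed supports can be chosen to contain $M$ precisely when $p(x)/p(x')$ is constant on $M$ for all $x,x'$ in a common support. Therefore $n(M)+1$ is the number of classes of sample points with proportional likelihoods.

By (2), we also have
$$d_\alpha(M)+1=\dim\operatorname{span}\{p^{1/w}\mid p\in M\}.$$
Since row rank equals column rank, this is the dimension of the span of the functions $M\ni p\mapsto p(x)^{1/w}$, $x\in\mathcal X$.

Now let $M$ be an analytic model of dimension $d$. Fix $x_0\in\mathcal X$ and an analytic chart $t\mapsto p_t$ near $0\in\mathbb R^d$. Put
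$$y_x(t)=\log\frac{p_t(x)}{p_t(x_0)}-\log\frac{p_0(x)}{p_0(x_0)},\qquad S=\{y_x\mid x\in\mathcal X\}.$$
We regard $S$ as a set of holomorphic germs at $0\in\mathbb C^d$. These germs vanish at the origin, and $0\in S$. Their gradients at the origin span $\mathbb C^d$, because the log-ratios are coordinates on $\mathcal P(\mathcal X)$.

By the identity theorem, a linear relation among analytic functions holds on $M$ if and only if it holds for their germs. Real functions have the same rank over $\mathbb R$ and over $\mathbb C$. Consequently
$$n(M)+1=|S|,\qquad d_\alpha(M)+1=\dim\operatorname{span}_{\mathbb C}\{e^{y/w}\mid y\in S\}.\tag{5}$$

For an additive group $K$, we write $|S/K|$ for the number of cosets of $K$ which meet $S$.

## IV. A subspace which controls all the $\alpha_i$ at once

Let $G$ be the additive group generated by the germs $y/w_i$, with $y\in S$ and $1\le i\le k$. It is free abelian; let $g_1,\dots,g_\rho$ be a basis. The sets $G$ and $S$ have the same complex span, whose dimension we denote by $\sigma$.

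Let $E$ be the field of meromorphic germs at $0\in\mathbb C^d$, and put
$$f_j=e^{g_j},\qquad F=\mathbb C(f_1,\dots,f_\rho)\subset E,\qquad \tau=\operatorname{tr.deg}_{\mathbb C}F.$$
The space $\Omega_F$ of Kähler differentials of $F$ over $\mathbb C$ has dimension $\tau$ over $F$. It is spanned by the forms $\operatorname{dlog}f_j=\mathrm df_j/f_j$. For $c\in\mathbb C^\rho$ write
$$\omega(c)=\sum_jc_j\operatorname{dlog}f_j .$$
Finally, let $c^1,\dots,c^h$ be a basis of
$$H=\Bigl\{c\in\mathbb C^\rho\Bigm|\sum_jc_jg_j=0\Bigr\},\qquad h=\rho-\sigma.$$

The first lemma is the core of Ax's theorem [7]. We reproduce the argument because we need the independence of the forms as well as the resulting inequality.

**Lemma 1.** The forms $\omega(c^1),\dots,\omega(c^h)$ are linearly independent over $F$, and $\tau\ge h+d$.

*Proof.* In characteristic zero, $\Omega_F$ embeds in $\Omega_E$. Each derivation $\partial_l=\partial/\partial t_l$ acts on $\Omega_E$ by the Lie derivative
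$$\mathcal L_l(a\,\mathrm db)=(\partial_la)\,\mathrm db+a\,\mathrm d(\partial_lb).$$
For $c\in H$ we have $\mathcal L_l\,\omega(c)=\mathrm d(\partial_l\sum_jc_jg_j)=0$.

Suppose that the forms are dependent. Take a relation $\sum_sa_s\omega(c^s)=0$ over $E$ with the fewest nonzero terms, and normalize one coefficient to 1. Applying $\mathcal L_l$ gives a shorter relation. Hence $\partial_la_s=0$ for all $l$ and $s$, so the $a_s$ are complex constants. Thus $\omega(c)=0$ for some nonzero $c\in\mathbb C^\rho$.

Choose a smooth projective variety with function field $F$. Taking residues, we obtain $\sum_jc_j\operatorname{ord}_Df_j=0$ for every prime divisor $D$. These linear equations have integer coefficients, so they have a nonzero integer solution $(m_j)$. The function $\prod_jf_j^{m_j}$ has no zeros or poles and is therefore constant. Then $\sum_jm_jg_j$ is constant, and it vanishes at the origin. This contradicts the choice of the $g_j$ as a basis.

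For the last assertion, consider the $F$-linear map $\Omega_F\to E^d$ given by $a\,\mathrm db\mapsto a\,(\partial_1b,\dots,\partial_db)$. It annihilates the $h$ independent forms $\omega(c^s)$. Its image contains the gradients of the $g_j$, and so has dimension at least $d$. ∎

**Lemma 2.** There is a $\mathbb Q$-linear subspace $K$ of the rational span of $G$ with the following properties.

(a) Elements of $G$ which are pairwise incongruent modulo $K$ have linearly independent exponentials over $\mathbb C$.

(b) Elements of $K$ which are linearly independent over $\mathbb Q$ are linearly independent over $\mathbb C$.

(c) $\dim_{\mathbb Q}K\le\sigma-d$.

*Proof.* By Lemma 1, we can add vectors $c^{h+1},\dots,c^\tau\in\mathbb C^\rho$ so that $\omega(c^1),\dots,\omega(c^\tau)$ is a basis of $\Omega_F$. Let $\Gamma$ be the $\rho\times\tau$ matrix with columns $c^s$. For $J=\{j_1<\dots<j_\tau\}$, let $\Gamma_J$ be its submatrix with rows in $J$. Then
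$$0\ne\omega(c^1)\wedge\dots\wedge\omega(c^\tau)=\sum_J\det\Gamma_J\;\operatorname{dlog}f_{j_1}\wedge\dots\wedge\operatorname{dlog}f_{j_\tau}.$$
The Proposition in the Appendix gives a valuation $v:F^\times\to\mathbb Z^\tau$, trivial on $\mathbb C^\times$, such that
$$\sum_J\det\Gamma_J\,\det\bigl(v(f_{j_1}),\dots,v(f_{j_\tau})\bigr)\ne0.$$
Let $V$ be the $\tau\times\rho$ integer matrix with columns $v(f_j)$. By the Cauchy–Binet formula, the last sum is $\det(V\Gamma)$. Hence $V$ has rank $\tau$ and is injective on $H$. Define
$$K=\Bigl\{\sum_jm_jg_j\Bigm| m\in\mathbb Q^\rho,\ Vm=0\Bigr\}.$$

For $g=\sum_jm_jg_j\in G$ we have $v(e^g)=Vm$. Elements of $F^\times$ with distinct valuations are linearly independent over $\mathbb C$, which proves (a).

Rational vectors which are independent over $\mathbb Q$ are independent over $\mathbb C$. A failure of (b) would therefore give a nonzero vector in $H\cap\ker V$, which is impossible.

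Finally, $\dim_{\mathbb Q}K=\rho-\tau\le\rho-h-d=\sigma-d$ by Lemma 1. ∎

Put $K_i=w_iK$. Two elements $y,y'\in S$ are congruent modulo $K_i$ exactly when $y/w_i$ and $y'/w_i$ are congruent modulo $K$. By (a) and (5),
$$|S/K_i|\le d_{\alpha_i}(M)+1.\tag{6}$$
Moreover, every $K_i$ lies in the complex span $\mathbb CK$ of $K$, and (c) gives
$$\dim_{\mathbb C}\mathbb CK\le\sigma-d.\tag{7}$$
No arithmetic assumption on the $w_i$ has been used so far.

*Remark 6.* Property (b) is a transversality statement between a valuation and the possibly irrational subspace $H$. Related uses of Ax's theorem, Newton polytopes and tropical geometry appear in the work of Zilber [8] and Gallinaro [9] on solving exponential sums equations.

## V. Proof of (i) ⇒ (ii) ⇒ (iii)

The Loomis–Whitney inequality [10] states that a finite subset $T$ of a product of $k$ sets satisfies $|T|^{k-1}\le\prod_i|T_i|$, where $T_i$ is the projection which omits the $i$-th coordinate. We use it in the following form. If subspaces $U_1,\dots,U_k$ of a rational vector space have a direct sum, then every finite subset $T$ of that space satisfies
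$$|T|^{k-1}\le\prod_i|T/U_i|.\tag{8}$$
Indeed, we may enlarge $U_k$ until the direct sum is the whole space, and this does not increase the right-hand side.

Assume (i), and let $e_1,\dots,e_q$ be a $\mathbb Q$-basis of $K$. Suppose that $\sum_{i,j}m_{ij}w_ie_j=0$ with rational $m_{ij}$. Property (b) gives $\sum_im_{ij}w_i=0$ for each $j$, and (i) then gives $m_{ij}=0$. Hence the sum $K_1+\dots+K_k$ is direct.

The set $S$ contains 0 and spans a complex space of dimension $\sigma$. By (7), it meets at least $d+1$ cosets of $\mathbb CK$. We can therefore partition $S$ into nonempty sets $S_0,\dots,S_d$ so that elements of different parts are incongruent modulo $\mathbb CK$. In particular,
$$|S/K_i|=\sum_{j=0}^d|S_j/K_i|\qquad\text{for every }i.$$

Choose $z_j\in S_j$. Let $T^{(j)}$ be the set of $(d+1)$-tuples of germs whose $j$-th entry belongs to $S_j-z_j$ and whose other entries are zero. Put
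$$T=T^{(0)}\cup\dots\cup T^{(d)},\qquad U_i=K_i^{\,d+1}.$$
The sum of the $U_i$ is direct. Any two of the sets $T^{(j)}$ have exactly the zero tuple in common, and the same is true of their images modulo $U_i$. Therefore, by (5) and (6),
$$|T|=|S|-d=n(M)-d+1,$$
$$|T/U_i|=|S/K_i|-d\le d_{\alpha_i}(M)-d+1.$$
Substituting in (8) proves (ii). Taking $d=1$ in (ii) gives (iii) with $C=1$.

## VI. Proof of Theorem 2 and of (iii) ⇒ (i)

Suppose that $(R_i)$ is achievable and that $(w_i)_{i\in I}$ is independent over $\mathbb Q$. Condition (4) is trivial for $|I|\le1$. For $|I|\ge2$, the sum of the $K_i$, $i\in I$, is direct as in Section V. Applying (8) to $S$ itself gives
$$(n(M)+1)^{|I|-1}\le\prod_{i\in I}(d_{\alpha_i}(M)+1).$$
Letting $n(M)\to\infty$ and then $\varepsilon\to0$, we obtain $|I|-1\le\sum_{i\in I}R_i$, which is (4).

The converse uses the following models.

**Lemma 3.** Let $B_1,\dots,B_\ell$ ($\ell\geq1$) be finite subsets of $\mathbb R$, each with at least two elements. On $\mathcal X=B_1\times\dots\times B_\ell$ put
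$$p_t(x)\propto\prod_{l=1}^\ell(t+l)^{x_l},\qquad t>0.$$
Then $M=\{p_t\}$ is a one-dimensional analytic model with $n(M)+1=\prod_l|B_l|$. For $\alpha\neq1$ and $w=2/(1-\alpha)$,
$$d_\alpha(M)+1\le\Bigl(1+\frac1{|w|}\sum_l\operatorname{diam}B_l\Bigr)\prod_l|B_l/w\mathbb Z|.\tag{9}$$

*Proof.* Two sample points which differ only in the first coordinate have a likelihood ratio equal to a nonzero power of $t+1$. So the curve is embedded. The logarithmic derivative $\sum_lx_l/(t+l)$ determines $x$, so distinct sample points have nonproportional likelihoods.

Fix a coset of $w\mathbb Z$ for each coordinate, and consider the sample points in these cosets. For such points $x_l/w=c_l+u_l$, where $c_l$ is fixed and $u_l$ is an integer with $0\le u_l\le\operatorname{diam}B_l/|w|$. Each function $\prod_l(t+l)^{x_l/w}$ is thus the fixed function $\prod_l(t+l)^{c_l}$ times a polynomial of degree at most $\sum_l\operatorname{diam}B_l/|w|$. Summing over the choices of cosets gives (9). ∎

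Assume (4), and put $s_i=1-R_i$. If all $s_i$ vanish, any models from Lemma 3 with growing sample spaces will do. Otherwise, renumber so that $s_1\ge\dots\ge s_k$, and set $s_{k+1}=0$ and $\mu_j=s_j-s_{j+1}$.

Let $r_j$ be the rank of the free abelian group $\Lambda_j=\mathbb Zw_1+\dots+\mathbb Zw_j$, with $r_0=0$. As in the greedy algorithm for matroids [11], the set $I=\{j\mid r_j>r_{j-1}\}$ indexes an independent family of the $w_j$. Summation by parts and (4) give
$$\sum_j\mu_jr_j=\sum_{j\in I}s_j\le1,\qquad \sum_{j\ge i}\mu_j=s_i.\tag{10}$$

Fix a basis of each $\Lambda_j$. For an integer $m\geq2$, let $Q_j\subset\Lambda_j$ consist of the elements whose coordinates lie in $\{0,\dots,m-1\}$. Then $|Q_j|=m^{r_j}$.

If $i\le j$, every coset of $w_i\mathbb Z$ which meets $Q_j$ contains a point $b\in Q_j$ with $b-w_i\notin Q_j$. In the chosen coordinates, such a point lies within a bounded distance of the boundary of the box. Hence there is a constant $C_0\ge1$, independent of $m$, such that
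$$|Q_j/w_i\mathbb Z|\le\frac{C_0}{m}\,|Q_j|\qquad(i\le j).\tag{11}$$

Given $0<\varepsilon<1$, fix $m$ so large that $C_0\le m^{\varepsilon/2}$. For a large integer $L$, apply Lemma 3 to the list consisting of $\lfloor\mu_jL\rfloor$ copies of $Q_j$ for each $j$. Write $N=n(M)+1$. Some $\mu_j$ is positive, so $N$ grows exponentially with $L$. By (10) we also have $N\le m^L$.

At least $s_iL-k$ members of the list are boxes $Q_j$ with $j\ge i$. So (9) and (11) give
$$d_{\alpha_i}(M)\le O(L)\,N\,m^{-(1-\varepsilon/2)s_iL}\le O(\log N)\,N^{1-s_i+\varepsilon/2},$$
with implied constants independent of $L$. For large $L$ this is at most $n(M)^{R_i+\varepsilon}$. Theorem 2 is proved.

Now suppose that (i) fails. Then every independent subfamily of the $w_i$ has at most $k-1$ members. By Theorem 2, the vector with $R_i=1-1/(k-1)$ for all $i$ is achieved by one-dimensional models. Since
$$\sum_iR_i=k-1-\frac1{k-1}<k-1,$$
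condition (iii) fails. This completes the proof of Theorem 1.

*Remark 7.* The model in Lemma 3 lies in the exponential family with statistics $x_1,\dots,x_\ell$, and $\ell\le\log_2(n(M)+1)$. Adding the value $\alpha=1$ to the list would therefore impose no further constraint on the achievable exponents.

## VII. Proof of Theorem 3

A nontrivial linear relation among the germs $y_x$, $x\ne x_0$, would place $M$ in an exponential family of codimension one. Hence these germs are linearly independent. It follows that $S$ is affinely independent and that $\sigma=n(M)=|\mathcal X|-1=:n$.

For each $i$, choose a spanning tree on every congruence class of $S$ modulo $K_i$, and give its edges the colour $i$. By (6), the number of edges of colour $i$ is
$$n+1-|S/K_i|\ge n-d_{\alpha_i}(M)\ge\operatorname{codim}A_i.$$

We claim that the multigraph formed by all these edges has no cycle. Suppose that it has one, with distinct vertices $z_1,\dots,z_q$, where $q\ge2$ and $z_{q+1}=z_1$. Let $i_j$ be the colour of its $j$-th edge, and put $\delta_j=z_{j+1}-z_j$. By affine independence, the only linear relation among the $\delta_j$ is $\sum_j\delta_j=0$, up to a scalar.

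The elements $\delta_j/w_{i_j}$ belong to $K$ and are dependent over $\mathbb C$. By (b), they satisfy a nontrivial relation $\sum_jm_j\delta_j/w_{i_j}=0$ with rational $m_j$. Thus $m_j/w_{i_j}$ is a nonzero number independent of $j$, and all ratios of the $w_{i_j}$ are rational. By hypothesis, the cycle then has a single colour. This is impossible, since the edges of one colour form a forest.

The difference vectors along the edges of a forest on affinely independent points are linearly independent. Here they all lie in $\mathbb CK$. By (7), there are at most $n-d=\operatorname{codim}M$ edges, and the theorem follows.

*Remark 8.* When the numbers $1-\alpha_i$ are linearly independent over $\mathbb Q$, which covers $k=2$, Theorem 3 also follows directly from Ax's inequality, in the manner of [8]. The argument above needs only pairwise irrational ratios. The curve (1) with $n\ge3$ shows that this hypothesis cannot simply be dropped.

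## VIII. Conclusion

For an analytic model, the ratio $(n+1)/(d_\alpha+1)$ measures how much smaller an α-family can be than the simplex of the minimal sufficient statistic. We have shown that the product of these ratios is at most $n+1$ over any finite set of values $\alpha\ne1$ whose exponents $2/(1-\alpha)$ are linearly independent over $\mathbb Q$. Up to factors $n^{o(1)}$, these are the only obstructions to making several $d_\alpha$ small at once. The best constant in (3) when all the differences $d_{\alpha_i}-d$ are large is not determined here.

## Appendix

The following fact expresses that logarithmic forms are detected by iterated residues. It belongs to the circle of Deligne's mixed Hodge theory [12], and no novelty is claimed for it. We give a direct proof.

**Proposition.** Let $F$ be a finitely generated field over $\mathbb C$ of transcendence degree $\tau$, and let $f_1,\dots,f_\rho\in F^\times$. For $J=\{j_1<\dots<j_\tau\}$ put $\eta_J=\operatorname{dlog}f_{j_1}\wedge\dots\wedge\operatorname{dlog}f_{j_\tau}$. Suppose that $\eta=\sum_Ja_J\eta_J\ne0$, where $a_J\in\mathbb C$. Then there is a valuation $v:F^\times\to\mathbb Z^\tau$, for the lexicographic order and trivial on $\mathbb C^\times$, such that
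$$\sum_Ja_J\det\bigl(v(f_{j_1}),\dots,v(f_{j_\tau})\bigr)\ne0.\tag{12}$$

*Proof.* We use induction on $\tau$, the case $\tau=0$ being trivial. By resolution of singularities [13], there is a smooth projective variety $Y$ with function field $F$ such that each $f_j$ is a morphism to $\mathbb P^1$ and their zeros and poles lie in a normal crossing divisor.

We first show that $\eta$ has a pole. Suppose instead that it is holomorphic on $Y$. In suitable local coordinates the coefficient of $\eta_J$ is $O(1/|z_1\cdots z_\tau|)$, so $\eta_J\wedge\bar\eta$ is integrable.

If $\eta_J\ne0$, the map $(f_{j_1},\dots,f_{j_\tau})$ is a finite unramified covering over some nonempty Zariski open set $U\subset(\mathbb C^\times)^\tau$. Summing $\eta$ over the sheets gives a holomorphic form $\varphi\,\mathrm du_1\wedge\dots\wedge\mathrm du_\tau$ on $U$. Since $\eta$ is square integrable on $Y$, the Cauchy–Schwarz inequality shows that $\varphi$ is square integrable on $U$. Such a function extends holomorphically across proper analytic subsets, and a square integrable entire function on $\mathbb C^\tau$ is zero. Hence $\varphi=0$.

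The form $\eta_J$ is pulled back from $U$, so integration over the sheets now gives $\int_Y\eta_J\wedge\bar\eta=0$. Summing over $J$, we get $\int_Y\eta\wedge\bar\eta=0$, which contradicts $\eta\ne0$.

Thus $\eta$ has a pole along a prime divisor $D$. Let $\pi\in F$ be a uniformizer for $D$. For $f\in F^\times$, let $\tilde f\in\mathbb C(D)^\times$ be the restriction to $D$ of $f\pi^{-\operatorname{ord}_Df}$. Expanding the wedge products gives
$$\eta=\operatorname{dlog}\pi\wedge\eta'+\eta'',$$
where $\eta'$ and $\eta''$ are regular at the generic point of $D$, and
$$\eta'|_D=\sum_Ja_J\sum_{l=1}^\tau(-1)^{l-1}\operatorname{ord}_D(f_{j_l})\bigwedge_{s\ne l}\operatorname{dlog}\tilde f_{j_s}.$$
This form is nonzero, because otherwise $\eta$ would be regular along $D$.

Apply the induction hypothesis to $\eta'|_D$ and the field $\mathbb C(D)$, and let $v'$ be the resulting valuation. Then
$$v(f)=\bigl(\operatorname{ord}_Df,\ v'(\tilde f)\bigr)$$
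is a valuation on $F$. Expanding the determinants in (12) along their first rows gives exactly the nonzero sum supplied by the induction hypothesis. ∎
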